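\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}
\numberwithin{equation}{section}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[A quadratic law for strong stabilization]{A sharp quadratic law for robust strong stabilization by time-varying controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a discrete-time, time-invariant plant with finitely many inputs and outputs, a coprime factorization over $H^\infty$, and optimal robustness margin $\beta$. We prove that stable, linear, time-varying controllers achieve every margin below $2\beta^2/(1+2\beta)$. For a scalar plant, one such controller stabilizes a whole chordal ball of any smaller radius. The leading term $2\beta^2$ is sharp as $\beta\to0$, even if nonlinear controllers are allowed. For some plants, every stable periodic linear controller has margin at most $\exp(-1/(11\sqrt\beta))$. The proof uses the solution of the Kadison--Singer problem.
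\end{abstract}

\maketitle

\section{Introduction}

We determine, asymptotically, how much robustness can be lost by requiring a controller to be stable, when the controller may vary with time.

Let $H^\infty$ be the algebra of bounded holomorphic functions on the unit disc $\mD$. A scalar plant $p=n/d$, with $n,d$ coprime in $H^\infty$, is {\em strongly stabilized} by $c\in H^\infty$ if $d-cn$ is invertible. The {\em chordal distance} from $p$ to $p'=n'/d'$ is
$$
\kappa(p,p')=\sup_{\mD}\frac{|nd'-n'd|}{\sqrt{|n|^2+|d|^2}\sqrt{|n'|^2+|d'|^2}}.
$$
The next result is due to Partington \cite{Par}. Sasane \cite{Sas} extended it to full subrings of commutative semisimple Banach algebras.

\begin{proposition}\label{partington}
Suppose that $c\in H^\infty$ stabilizes $p$, and put $k=\|c\|_\infty$, $g=\|p/(1-cp)\|_\infty$. Then $c$ stabilizes each $p'$ with
$\kappa(p,p')<\frac13\min\{1,\,1/g,\,1/(k(1+kg))\}$.
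\end{proposition}

This radius refers to a controller that has already been found. We ask what radius can be guaranteed from the plant alone. Without the stability requirement on the controller, the benchmark is the optimal margin $\beta$ of the plant \cite{GeoSmi,Vin}, which time variation does not improve \cite{ShaDah}.

A real plant may have no real, stable, time-invariant controller at all \cite{YBL,Wic}. Over the complex numbers, Treil's theorem \cite{Tre} supplies one for every scalar plant as above, with a margin bounded below in terms of $\beta$. However, no power of $\beta$ is such a bound, as Theorem~\ref{periodic} shows in particular. Stable periodic or time-varying controllers for finite-dimensional plants were constructed in \cite{KPT,KPR}, and with nearly optimal linear-quadratic cost in \cite{SavPet}. We know of no earlier bound on the margin that is polynomial in $\beta$. The existence question for general time-varying {\em plants}, posed in \cite{Fei}, is a different problem and is not treated here.

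Our external tools are two selection results of Bownik \cite[Theorems~1.2 and 1.5]{Bow}, which extend the theorem of Marcus, Spielman and Srivastava \cite{MSS}.

\begin{proposition}\label{bownik}
{\rm(a)} Let $X_1,\dots,X_J$ be independent, finitely valued, positive semidefinite random matrices, block diagonal with $k$ blocks of equal size. Suppose that $\sum\mathbb{E}X_j\le I$, and that every block has trace at most $\epsilon$ almost surely. Then $\|\sum X_j\|\le1+2\sqrt{k\epsilon}+\epsilon$ with positive probability.

{\rm(b)} Let $(T_s)$ be a countable family of positive operators on a separable Hilbert space, with $T=\sum T_s\le I$ and $\operatorname{tr}T_s\le\epsilon$. For any partition of the indices into pairs, there is a set $\Lambda$ containing one index from each pair such that $\|\sum_{s\in\Lambda}T_s-\frac12T\|\le2\sqrt\epsilon+\epsilon$.
\end{proposition}

\subsection{Set-up and main results}

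Signals belong to $\ell^2(\mZ;\mC^k)$, which we identify with $L^2(\mT;\mC^k)$, so that $z$ is the unit delay. Let $\calA$ denote the bounded {\em causal} operators between these spaces, that is, those with lower triangular matrices. Matrices over $H^\infty$ are the time-invariant elements of $\calA$. A {\em unit} is an element of $\calA$ with an inverse in $\calA$. If $M\in\calA$ and $\|M^2\|<1$, then $I-M$ is a unit.

A {\em plant} is a finite matrix $P=ND^{-1}$ with $m$ columns, where $N,D$ are matrices over $H^\infty$, $D(0)$ is invertible, and
$$
G=\begin{bmatrix}D\\N\end{bmatrix}
$$
has a left inverse over $H^\infty$. After removing an outer factor we assume that $G^*G=I$ on $\mT$. The plant is {\em real} if $G$ can be chosen with real Taylor coefficients. Its optimal margin $\beta(P)\in(0,1]$ is given by
$$
\beta(P)^{-1}=\inf\{\|Z\|_\infty:\ Z\text{ is a matrix over }H^\infty,\ ZG=I\}.
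$$

A {\em stable controller} for $P$ is a $C\in\calA$ such that $D-CN$ is a unit. The closed loop operator is then
$$
\begin{bmatrix}I\\P\end{bmatrix}(I-CP)^{-1}\begin{bmatrix}I&-C\end{bmatrix}=GZ_C,
\qquad Z_C:=(D-CN)^{-1}\begin{bmatrix}I&-C\end{bmatrix},
$$
and the {\em margin} of $C$ is $b(P,C)=\|GZ_C\|^{-1}=\|Z_C\|^{-1}$. Through the formula $C=-Y^{-1}X$, the operators $Z_C$ are exactly the solutions of
\begin{equation}\label{bezout}
Z=\begin{bmatrix}Y&X\end{bmatrix}\in\calA,\qquad ZG=I,\qquad Y\text{ is a unit}.
\end{equation}

\begin{theorem}\label{main}
Let $P$ be a plant, $\beta=\beta(P)$, and
\begin{equation}\label{radius}
0<\rho<\frac{2\beta^2}{1+2\beta}.
\end{equation}
Then $P$ has a stable controller $C$ with $b(P,C)>\rho$. If $P$ is real, then $C$ can be chosen with a real matrix.
\end{theorem}

The plant may have infinitely many unstable poles, and $G$ need not be continuous anywhere on $\mT$. The bound does not depend on the numbers of inputs and outputs, and no parity interlacing condition is needed. In the chordal metric we obtain the following.

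\begin{corollary}\label{chordal}
Let $p$ be a scalar plant, and let $\rho$ satisfy \eqref{radius} with $\beta=\beta(p)$. There is one $C\in\calA$ such that $d'-Cn'$ is a unit for every coprime fraction $p'=n'/d'$ over $H^\infty$ with $\kappa(p,p')\le\rho$.
\end{corollary}

For the converse we admit more controllers. A {\em nonlinear stable controller with margin at least $\rho$} is a causal map $C:\ell^2\to\ell^2$, with $C(0)=0$, that has the following property. For each $w\in\ell^2$, the loop equation
$$
w=G\xi+\begin{bmatrix}C(y)\\y\end{bmatrix}
$$
has a unique solution $\xi,y\in\ell^2$, the map $w\mapsto\xi$ is causal, and $\|\xi\|\le\|w\|/\rho$. For linear $C$ we have $\xi=Z_Cw$.

\begin{theorem}\label{sharp}
Let $0<\beta<1/4$ and $\rho>2\beta^2/(1-4\beta)$. There is a real rational scalar plant $p$ with $\beta(p)\ge\beta$ that has no stable controller, linear or nonlinear, with margin at least $\rho$.
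\end{theorem}

Together, the two theorems give
$$
\inf_{\beta(P)\ge\beta}\ \sup_{C\text{ stable}}b(P,C)=2\beta^2+O(\beta^3)\qquad(\beta\to0).
$$
Call $C\in\calA$ {\em periodic} if it commutes with $z^T$ for some $T\ge1$. Such controllers do not suffice, even if the period may depend on the plant.

\begin{theorem}\label{periodic}
Let $0<\beta\le1/16$. There is a scalar plant $p$ with $\beta(p)\ge\beta$ such that $b(p,C)\le\exp(-1/(11\sqrt\beta))$ for every periodic stable controller $C$.
\end{theorem}

Theorem~\ref{main} is an existence result. It bounds the closed loop operator, and gives no estimate for $\|C\|$ or for the memory of $C$. Section~2 proves it and its corollary. Section~3 proves the two negative results and treats the polydisc algebra, which contains the example of \cite{Sas}.

\section{Proof of the main result}

We start with a nearly optimal controller, which may be unstable because it feeds back its own past output. We split this internal feedback into a part with short memory and a remainder. The first part is interrupted at sparse times, and this accounts for the whole loss of margin. The remainder is compressed into a thin stream of numbers. The controller sends these numbers into the plant and reads them back from the plant's output. Thus the remainder forms a loop only while the plant is connected, and the controller on its own is stable.

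Resetting a controller is a familiar device in finite dimensions; compare \cite{KPR,SavPet}. Signalling through the plant is an idea from decentralized control; see \cite{AndMoo}.

We need three lemmas. The first two are standard consequences of Proposition~\ref{bownik}; compare \cite{BowLon,Bow}. The repeated halving in the second goes back to \cite{NOU}.

\begin{lemma}\label{pave}
Let $\Sigma$ be a countable set with disjoint subsets $\Sigma_j$, each having at least $r$ elements. Let $T_1,\dots,T_k$ be bounded operators on $\ell^2(\Sigma)$. There is a set $\Gamma$, consisting of one point from each $\Sigma_j$, such that for every $i$ the compression of $T_i-\operatorname{diag}T_i$ to $\ell^2(\Gamma)$ has norm at most $32\sqrt{k/r}\,\|T_i\|$.
\end{lemma}

\begin{proof}
We may assume that $|\Sigma_j|=r$ and $\|T_i\|=1/2$. By a diagonal argument, we may also assume that $\Sigma$ is finite. Let $A$ run over the $4k$ self-adjoint contractions given by plus and minus the real and imaginary parts of $T_i-\operatorname{diag}T_i$. Then $I+A$ is the Gram matrix of unit vectors $x_s^A$ with $\sum_s x_s^A(x_s^A)^*\le2I$.

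Choose $s_j\in\Sigma_j$ uniformly and independently, and apply Proposition~\ref{bownik}(a) to $X_j=\frac r2\bigoplus_Ax^A_{s_j}(x^A_{s_j})^*$. For some outcome $\Gamma=\{s_j\}$, all the compressions $A_\Gamma$ satisfy
$$
\tfrac r2\|I+A_\Gamma\|\le1+2\sqrt{2kr}+\tfrac r2.
$$
Hence $A_\Gamma\le8\sqrt{k/r}\,I$ for every $A$, which gives the claim.
\end{proof}

\begin{lemma}\label{sample}
Let $L$ be a power of $2$ and let $\epsilon>0$. There is a $\delta>0$ with the following property. If $h\in H^\infty$, $\|h\|_\infty\le1$ and $\|h\|_2\le\delta$, then there is a set of integers $\Lambda=\{\lambda_j:j\in\mZ\}$, with $jL\le\lambda_j<(j+1)L$, for which
$$
\|W_0K_0-h^2\|\le\epsilon,\qquad\|K_0^*K_0-|h|^2\|\le\epsilon,\qquad\|W_0W_0^*-|h|^2\|\le\epsilon.
$$
Here $K_0=\sqrt L\,\iota^*h$ and $W_0=\sqrt L\,h\iota$, where $\iota:\ell^2(\Lambda)\to\ell^2(\mZ)$ is the inclusion.
\end{lemma}

\begin{proof}
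The vectors $x_s=2^{-1/2}(hz^s,\bar hz^s)\in L^2\oplus L^2$ have norm at most $\delta$, and
$$
T:=\sum_{s\in\mZ}x_sx_s^*=\frac12\begin{bmatrix}|h|^2&h^2\\\bar h^2&|h|^2\end{bmatrix}\le I.
$$
Apply Proposition~\ref{bownik}(b) to the pairs $\{2j,2j+1\}$. Apply it again to the surviving indices, paired within blocks of length $4$, and so on. After $\log_2L$ steps we have a set $\Lambda$ of the required form, with $\|L\sum_\Lambda x_sx_s^*-T\|\le2L(2\delta+\delta^2)$. The operators $W_0W_0^*$, $W_0K_0$ and $K_0^*K_0$ are blocks of $2L\sum_\Lambda x_sx_s^*$.
\end{proof}

The third lemma provides a pulse $f$ that can be sent through the closed loop at little cost, and a test signal $g$ that detects it almost free of noise.

\begin{lemma}\label{pulse}
Suppose that $\gamma\beta(P)>1$ and $\gamma\|N\|_\infty>1$, and let $\sigma>0$. There is a matrix $Z=[\,Y\ X\,]$ over $H^\infty$, with $ZG=I$, $\|Z\|_\infty\le\gamma$ and $Y(0)$ invertible, and there are vector polynomials $f,g$, such that
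\begin{equation}\label{pulses}
\langle NYf,g\rangle=1,\qquad\|Yf\|_2\le\sigma,\qquad\|B^*g\|_2\le\sigma,
\end{equation}
where $B=[\,0\ I\,](I-GZ)$. If $P$ is real, then $Z,f,g$ can be chosen with real coefficients.
\end{lemma}

\begin{proof}
Take a left inverse $Z^\circ$ of $G$ over $H^\infty$ with $\|Z^\circ\|_\infty<\gamma$. In the real case, average it with $\overline{Z^\circ(\bar z)}$. The essential range of $(G,Z^\circ)$ on $\mT$ contains a point $(G_0,Z_0)$ for which the lower block $N_0$ of $G_0$ has norm $\nu:=\|N\|_\infty$. Choose a unit vector $w$ with $|N_0^*w|=\nu$, and put
$$
e=\begin{bmatrix}0\\w\end{bmatrix},\qquad v=\nu^{-1}G_0^*e,\qquad Z_*=G_0^*+\nu^{-1}ve^*(I-G_0G_0^*).
$$
Then $Z_*G_0=I$ and $e^*(I-G_0Z_*)=0$. Also $Z_*Z_*^*=I+(\nu^{-2}-1)vv^*$, so $\|Z_*\|=1/\nu<\gamma$.

Let $\epsilon>0$. Choose a set $\Theta$ of positive measure, inside the open upper or lower half of $\mT$, on which $(G,Z^\circ)$ is within $\epsilon$ of $(G_0,Z_0)$. Let $q$ be outer, with modulus $1$ on $\Theta$ and $1/2$ elsewhere. Multiply $q$ by a unimodular constant so that $1$ lies in its essential range. For small $a>0$, the function $\psi=1-(1-q)^a$ has three properties: its values are within $\epsilon$ of $[0,1]$; $|\psi|\le\epsilon$ off $\Theta$; and $|\psi-1|\le\epsilon$ on a set $\Theta'\subset\Theta$ of positive measure. Define
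$$
Z=Z^\circ+\psi Z_*(I-GZ^\circ).
$$
In the real case, replace $\psi Z_*$ by $\psi(z)Z_*+\overline{\psi(\bar z)Z_*}$.

We have $ZG=I$. On $\Theta$, $Z=(1-\psi)Z_0+\psi Z_*+O(\epsilon)$, and in the real case the conjugate formula holds on the reflection of $\Theta$. Elsewhere $Z=Z^\circ+O(\epsilon)$. On $\Theta'$ we have $w^*B=O(\epsilon)$ and $|w^*N|\ge\nu-\epsilon$. So for small $\epsilon$, with $g=1_{\Theta'}w$,
$$
\|Z\|_\infty<\gamma,\qquad\|B^*g\|_2<\sigma^2\|N^*g\|_2.
$$

Both inequalities survive small perturbations. Replace $Z$ by $(I+tD)^{-1}(Z+[\,tI\ 0\,])$, with a small real $t$ that makes $Y(0)$ invertible. Replace $g$ by a nearby trigonometric polynomial. In the real case, the second inequality still holds after we pass to either the real or the imaginary parts of the coefficients of $g$.

Since $Y$ is invertible almost everywhere on $\mT$, it has dense range in $L^2$. Choose a trigonometric polynomial $f$, with real coefficients in the real case, such that $Yf$ is close to $N^*g/\|N^*g\|_2^2$. After normalizing $f$, we have $\langle NYf,g\rangle=1$ and $\|Yf\|_2\|B^*g\|_2<\sigma^2$. Finally, scale $f$ and $g$ by reciprocal positive constants to get \eqref{pulses}, and multiply both by a high power of $z$.
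\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By \eqref{radius}, we can fix $\gamma>1/\beta$ with $\gamma+\gamma^2/2<1/\rho$. We must solve \eqref{bezout} with norm less than $1/\rho$.

Suppose first that $\gamma\|N\|_\infty\le1$. Take a left inverse $[\,Y\ X\,]$ of $G$ over $H^\infty$ of norm less than $\gamma$, real if $P$ is real. Then $YD=I-XN$ is invertible over $H^\infty$. Hence so is the square matrix $Y$, and we are done.

Otherwise, fix $\sigma\in(0,1)$ and take $Z,f,g$ from Lemma~\ref{pulse}. Put $\Pi=I-GZ$. A nontrivial idempotent on a Hilbert space has the same norm as its complement \cite{Szy}, so
$$
Z\Pi=0,\qquad\|\Pi\|=\|GZ\|\le\gamma.
$$
The remaining objects depend on an integer $n\to\infty$. We write $S\approx S'$ if $\|S-S'\|\to0$. Every operator in such a relation will be bounded uniformly in $n$.

\medskip
\noindent$\underline{1}^\circ$ {\em Splitting the memory.}
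Let $L=2^n$, and let $\delta\le1/n$ be as in Lemma~\ref{sample} for $\epsilon=1/n$. For $\ell\ge2L$, let $Y_\ell$ be the Fej\'er mean of $Y$ of degree $\ell$, with its first $2L$ coefficients replaced by those of $Y$. As $\ell\to\infty$, this correction tends to $0$ uniformly, and $Y_\ell\to Y$ in $L^2$. Fix $\ell$ so large that $\|Y-Y_\ell\|_\infty\le3\gamma$, and that the outer function $h$ defined by
$$
|h(\zeta)|^2=\max\Big\{\frac{\|Y(\zeta)-Y_\ell(\zeta)\|}{3\gamma},\ \frac1\ell\Big\}\quad(\zeta\in\mT),\qquad h(0)>0,
$$
has $\|h\|_2\le\delta$. Then $Y-Y_\ell=Fh^2$, where $F$ has entries in $z^{2L}H^\infty$ and $\|F\|_\infty\le3\gamma$. Take $\Lambda,K_0,W_0$ from Lemma~\ref{sample}, and let $K_0,W_0$ act coordinatewise on $\mC^m$-valued sequences. Then
\begin{equation}\label{slow}
Y-Y_\ell\approx FW_0K_0.
\end{equation}

\medskip
\noindent$\underline{2}^\circ$ {\em Interrupting the short memory.}
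Let $r\ge3\ell$, and let $\Gamma$ consist of one integer from each interval $[2jr,(2j+1)r)$, $j\in\mZ$. Let $\chi_-$ and $\chi_+$ be the indicators of the disjoint sets of times
$$
\bigcup_{t\in\Gamma}[t-\ell,t)\qquad\text{and}\qquad\bigcup_{t\in\Gamma}[t,t+\ell),
$$
regarded also as diagonal projections.

After reordering coordinates, $\chi_-G\chi_+$ is a finite matrix of operators on $\ell^2(\Gamma)$. Its entries are the compressions of the multipliers $z^{a+b}G_{ik}$, with $0\le a<\ell$ and $1\le b\le\ell$. These multipliers have zero diagonal, and their number does not depend on $r$. By Lemma~\ref{pave}, we can choose $r$ and $\Gamma$ so that $\|\chi_-G\chi_+\|\le1/n$.

Define
$$
Z_1=[\,Y_1\ X_1\,]=Z-\chi_+Z\chi_-,\qquad M=\chi_+Z\chi_-G.
$$
Then $Z_1G=I-M$, $M\chi_+\approx0$ and $M^2\approx0$. For large $n$, $\Omega=(I-M)^{-1}$ is therefore a unit, and $\Omega\approx I+M$. The operator $Z_2=\Omega Z_1$ is a left inverse of $G$, and
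\begin{equation}\label{ztwo}
Z_2=Z+Z_2\Pi=Z-\Omega\chi_+Z\chi_-\Pi\approx Z-\chi_+Z\chi_-\Pi.
\end{equation}
Since $Z\Pi=0$, we have $Z\chi_-\Pi=Z(\chi_--\frac12I)\Pi$. Consequently
\begin{equation}\label{cost}
\limsup_{n\to\infty}\|Z_2\|\le\gamma+\gamma^2/2.
\end{equation}

Put $V=Y_\ell-\chi_+Y_\ell\chi_-$. As $Y_\ell$ has degree at most $\ell$, the $(k,l)$ entry of $V$ vanishes whenever $l<t\le k$ for some $t\in\Gamma$. So $V$ is block diagonal, with lower triangular blocks of length at most $3r$, and all its diagonal entries equal $Y(0)$. Hence $V$ is a unit. We shall need no estimate for $V^{-1}$. By \eqref{slow},
\begin{equation}\label{split}
Y_1\approx V+WK,\qquad K:=\begin{bmatrix}K_0\\K_0\chi_-\end{bmatrix},\qquad W:=\begin{bmatrix}FW_0&-\chi_+FW_0\end{bmatrix}.
\end{equation}

The intermediate space $\ell^2(\Lambda;\mC^{2m})$ has coordinates $(j,i)$, with $j\in\mZ$ and $1\le i\le2m$. Coordinate $(j,i)$ of $Ku$ depends only on the values of $u$ before time $(j+1)L$. Column $(j,i)$ of $W$ vanishes before time $(j+2)L$. We use the interval between these times to transmit this coordinate.

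\medskip
\noindent$\underline{3}^\circ$ {\em Choosing the transmission times.}
Consider the integers $s\in[(j+1)L,(j+2)L)$ such that $z^sf$ and $z^sg$ are supported in this interval, and both $\chi_\pm$ are constant on $[s-\sqrt L,s+\sqrt L]$. The jumps of $\chi_\pm$ are at least $\ell\ge2L$ apart, so for large $n$ there are at least $L/2$ such integers. Divide them into $2m$ disjoint sets $\Sigma_{j,i}$, each of size at least $\lfloor L/(4m)\rfloor$. Let $\Sigma$ be the union of all the $\Sigma_{j,i}$.

Say that a family of signals $(u_s)_{s\in\Sigma}$, depending on $n$, has {\em profile} $\varphi$ if $\varphi\in L^2$ is independent of $n$ and $\sup_s\|u_s-z^s\varphi\|_2\to0$. For such a family:
\begin{itemize}
\item[(i)] If $\Phi$ is a fixed matrix over $L^\infty$, then $(\Phi u_s)$ has profile $\Phi\varphi$.
\item[(ii)] $(hu_s)$ and $((Y-Y_\ell)u_s)$ have profile $0$, because these multipliers tend to $0$ boundedly in measure.
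\item[(iii)] $\sup_s\|\chi_\pm u_s-\chi_\pm(s)u_s\|_2\to0$, by the definition of $\Sigma$.
\end{itemize}
Since $\chi_+(s)\chi_-(s)=0$, the operators $\chi_+\Phi\chi_-$ and $\chi_-\Phi\chi_+$ turn every profile into $0$. It follows that $\Omega$ and $\Omega^*$ preserve profiles, and that $V$ turns the profile $\varphi$ into $Y\varphi$. By (ii), (iii) and the last two estimates of Lemma~\ref{sample},
$$
\sup_s\|Ku_s\|\to0,\qquad\sup_s\|W^*u_s\|\to0.
$$
Let $A_2$ and $B_2$ be the upper and lower block rows of $I-GZ_2$. By \eqref{ztwo}, $B_2\approx B+N\chi_+Z\chi_-\Pi$. So $B_2^*$ turns the profile $g$ into $B^*g$.

Define $E_0x=\sum_{s\in\Sigma}x_sz^sf$ for $x\in\ell^2(\Sigma)$, and $R_0y=(\langle y,z^sg\rangle)_{s\in\Sigma}$. Their norms are at most $\|f\|_\infty$ and $\|g\|_\infty$. Put $\widetilde E_0=\Omega VE_0$ and $\widetilde W=\Omega W$, and consider the six operators
\begin{gather*}
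(KE_0)^*KE_0,\qquad(KD\widetilde E_0)^*KD\widetilde E_0,\qquad R_0N\widetilde W(R_0N\widetilde W)^*,\\
R_0N\widetilde E_0,\qquad\widetilde E_0^*\widetilde E_0,\qquad R_0B_2(R_0B_2)^*
\end{gather*}
on $\ell^2(\Sigma)$. They are bounded uniformly in $n$. By the preceding paragraph and \eqref{pulses}, their diagonal entries converge, uniformly in $s$, to
$$
0,\quad0,\quad0,\quad1,\quad\|Yf\|_2^2,\quad\|B^*g\|_2^2,
$$
respectively.

Apply Lemma~\ref{pave} to these six operators and the sets $\Sigma_{j,i}$, whose sizes tend to infinity. Identify the point selected from $\Sigma_{j,i}$ with the coordinate $(j,i)$. Let $E$, $\widetilde E=\Omega VE$ and $R$ be obtained from $E_0$, $\widetilde E_0$ and $R_0$ by keeping only the selected coordinates. Then
\begin{gather}
KE\approx0,\qquad KD\widetilde E\approx0,\qquad RN\widetilde W\approx0,\qquad RN\widetilde E\approx I,\label{relations}\\
\limsup\|\widetilde E\|\le\sigma,\qquad\limsup\|RB_2\|\le\sigma.\label{small}
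\end{gather}
By the last paragraph of $\underline{2}^\circ$, both $EK$ and $WR$ are causal.

\medskip
\noindent$\underline{4}^\circ$ {\em The controller.}
Define
$$
Z_3=\Omega\begin{bmatrix}V(I-EK)&X_1+WR\end{bmatrix}\in\calA.
$$
Since $(EK)^2\approx0$, the first block of $Z_3$ is a unit for large $n$. By \eqref{split},
\begin{equation}\label{zthree}
Z_3\approx Z_2+\begin{bmatrix}-(\widetilde W+\widetilde E)K&\widetilde WR\end{bmatrix}.
\end{equation}
Using $RN\widetilde E\approx I$, we obtain
$$
Z_3G\approx I-(\widetilde W+\widetilde E)KD+\widetilde WRN\approx(I+\widetilde WRN)(I-\widetilde EKD).
$$
The operators $\widetilde WRN$ and $\widetilde EKD$ are causal, and their squares tend to $0$ by \eqref{relations}. Thus $Z_3G$ is a unit for large $n$, and
$$
(Z_3G)^{-1}\approx(I+\widetilde EKD)(I-\widetilde WRN).
$$
Hence $Z_4=(Z_3G)^{-1}Z_3$ solves \eqref{bezout}.

To estimate its norm, note that \eqref{relations} gives
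$$
(Z_3G)^{-1}(\widetilde W+\widetilde E)\approx\widetilde E,\qquad(Z_3G)^{-1}\widetilde W\approx(I+\widetilde EKD)\widetilde W.
$$
Also $Z_4=Z_2+Z_4(I-GZ_2)$ and $Z_2(I-GZ_2)=0$. So \eqref{zthree} yields
$$
Z_4\approx Z_2-\widetilde EKA_2+(I+\widetilde EKD)\widetilde WRB_2.
$$
The upper limits of $\|K\|$, $\|\widetilde W\|$ and $\|A_2\|$ are at most $\sqrt2$, $3\sqrt2\,\gamma(1+\gamma)$ and $1+\gamma+\gamma^2/2$. None of these depends on $\sigma$. By \eqref{cost} and \eqref{small},
$$
\limsup_{n\to\infty}\|Z_4\|\le\gamma+\gamma^2/2+c_\gamma\sigma,
$$
where $c_\gamma$ depends only on $\gamma$. Taking $\sigma$ small and then $n$ large gives $\|Z_4\|<1/\rho$. If $P$ is real, then every operator entering $Z_4$ has a real matrix.
\end{proof}

The corollary follows by a homotopy argument of the kind used for the $\nu$-metric in \cite{Vin}.

\begin{proof}[Proof of Corollary~\ref{chordal}]
Take $C$ from Theorem~\ref{main}. Since $\rho<\beta$, there is also a row $Z$ over $H^\infty$ with $ZG=1$ and $\rho\|Z\|_\infty<1$. Let $G'$ be the column with entries $d',n'$.

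Regard lines in $\mC^2$ as points of the Riemann sphere. The chordal distance from $\ker Z(z)$ to the line through $x$ is $|Z(z)x|/(|Z(z)||x|)$. For $x=G(z)$ this is at least $1/\|Z\|_\infty>\rho$. Both $|Z|$ and $|G'|$ are bounded below on $\mD$, so the triangle inequality shows that $ZG'$ is invertible in $H^\infty$. We may therefore assume that $ZG'=1$.

Put $G_t=(1-t)G+tG'$ for $0\le t\le1$. For almost every $\zeta\in\mT$, the closed chordal disc of radius $\rho$ about $G(\zeta)$ omits $\ker Z(\zeta)$. It is thus a convex subset of the affine line $\{x:Z(\zeta)x=1\}$, and it contains $G_t(\zeta)$. With $J=[\,N\ {-D}\,]$ we have $GG^*+J^*J=I$ on $\mT$. Hence
$$
G_t=(G+J^*q_t)\,G^*G_t,\qquad\|q_t\|_\infty\le\rho/\sqrt{1-\rho^2},
$$
where $q_t=JG_t/(G^*G_t)$ and $G^*G_t$ is invertible in $L^\infty$.

From $Z_CZ_C^*=I+Z_CJ^*JZ_C^*$ we get $\|Z_CJ^*\|^2<\rho^{-2}-1$. So $Z_CG_t=(I+Z_CJ^*q_t)G^*G_t$ is invertible on $L^2$ for every $t$. The set of $t$ for which its inverse is causal is open and closed, and contains $0$. Thus $Z_CG'=(D-CN)^{-1}(d'-Cn')$ is a unit, and so is $d'-Cn'$.
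\end{proof}

\section{Three examples}

\subsection{The leading term cannot be improved}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Put $\gamma=1/\beta$, and choose $a>0$ with $\gamma^2=2(2+2a+a^2)/a^2$. Then $\gamma\ge(2+a)/a$, and so
\begin{equation}\label{parameter}
2/a^2\ge\gamma^2/2-\gamma.
\end{equation}
Let $o$ be the real polynomial of degree one with $o(0)>0$, without zeros in $\overline\mD$, such that $|o(\zeta)|^2=1+|a-\zeta|^2$ on $\mT$. Comparing coefficients gives $o(0)^2=(2+a^2+\sqrt{4+a^4})/2\ge2$.

Let $\theta=((2z-1)/(2-z))^k$, and consider the plant $p=a/\theta-z$. We can take
$$
G=\frac1{o(z\theta)}\begin{bmatrix}\theta\\a-z\theta\end{bmatrix},\qquad
Z=[\,Y\ X\,]=\frac{o(z\theta)}a\,[\,z\ \ 1\,].
$$
Then $ZG=1$ and $\|Z\|_\infty\le\gamma$, so $\beta(p)\ge\beta$. As before, put $J=[\,N\ {-D}\,]$.

Suppose that $C$ is a possibly nonlinear stable controller with margin at least $\rho$. Write $\xi(w)$ for the solution of the loop equation. Let $u=C(1)\in H^2$ be the response of $C$ to the unit impulse at time $0$, and let $v$ be the column with entries $u,1$. Let $\pi_t$ be the projection onto times at most $t$, and put
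$$
w=J^*\pi_tJv,\qquad w'=v+GZ(w-v).
$$
By uniqueness, $\xi(w')=Z(w-v)$. Moreover,
$$
w-w'=(I-GZ)(w-v)=\begin{bmatrix}X\\-Y\end{bmatrix}J(w-v)=\begin{bmatrix}X\\-Y\end{bmatrix}(\pi_t-I)Jv
$$
vanishes up to time $t$. By causality, $\pi_tZ(w-v)=\pi_t\xi(w)$. Since $\|w\|=\|\pi_tJv\|$, it follows that
$$
\|\pi_tZv\|\le(\gamma+1/\rho)\|\pi_tJv\|\qquad(t\ge0).
$$
Let $0<r<1$. Square this inequality, multiply by $(1-r^2)r^{2t}$, and sum over $t$. We obtain $\|Zv\|_r\le(\gamma+1/\rho)\|Jv\|_r$, where $\|\cdot\|_r$ is the $L^2$ mean on the circle $|z|=r$.

On this circle let $\eta=\max|\theta|$ and $\mu=\min|o(z\theta)|$. As $\|zu+1\|_r^2=r^2\|u\|_r^2+1$, we have
$$
\|Zv\|_r\ge\frac{\mu r}a\sqrt{1+\|u\|_r^2},\qquad\|Jv\|_r\le\frac{a+2\eta}\mu\sqrt{1+\|u\|_r^2}.
$$
Therefore
\begin{equation}\label{lower}
\frac1\rho\ge\frac{r\mu^2}{a(a+2\eta)}-\gamma.
\end{equation}
As $k\to\infty$ and then $r\to1$, the right side tends to $o(0)^2/a^2-\gamma$. By \eqref{parameter}, this is at least $\gamma^2/2-2\gamma$, which exceeds $1/\rho$. So \eqref{lower} fails for suitable $r$ and $k$, chosen independently of $C$.
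\end{proof}

\subsection{Periodic controllers do not suffice}

\begin{proof}[Proof of Theorem~\ref{periodic}]
Let $\epsilon=2\sqrt\beta\le1/2$, and put
$$
D_0(\lambda)=\frac{\lambda+\epsilon}{\sqrt2\,(1+\epsilon\lambda)},\qquad N_0(\lambda)=\frac{\lambda^2}{\sqrt2}.
$$
The row $\sqrt2\,\epsilon^{-2}[\,(1+\epsilon\lambda)(\epsilon-\lambda)\ \ 1\,]$ solves the B\'ezout equation for this pair, and has norm at most $4/\epsilon^2=1/\beta$. So if $\Phi$ is a Blaschke product with $\Phi(0)>0$, then $p=(N_0/D_0)\circ\Phi$ is a plant with $\beta(p)\ge\beta$.

We construct $\Phi$ so that it looks like a rotation on large hyperbolic discs near every root of unity. Write
$$
\phi_n(w)=\frac{a_n-w}{1-a_nw},\qquad\Phi_n(z)=\prod_{j=1}^n\phi_j(z^{T_j}),\qquad z_n(\lambda)=\phi_n(\lambda)^{1/T_n}\quad(|\lambda|<a_n),
$$
with the principal root, $\Phi_0=1$ and $T_0=1$. The parameters are chosen inductively.

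First take a multiple $T_n$ of $nT_{n-1}$ such that the mean of $\Phi_{n-1}$ over the $T_n$th roots of unity is within $1/4$ of $\Phi_{n-1}(0)$. Then take $a_n\in(1-1/n,1)$ so close to $1$ that:
\begin{itemize}
\item[(i)] $|\Phi_{n-1}(\omega z_n(\lambda))-\Phi_{n-1}(\omega)|\le1/n$ for $|\omega|=1$ and $|\lambda|\le1-1/n$;
\item[(ii)] $|1-\phi_n(z^{T_n})|\le2^{-n-2}$ on a closed disc about $0$ that contains $z_j(\lambda)$ for all $j<n$ and $|\lambda|\le1-1/j$.
\end{itemize}
By (ii), $\prod a_n\ge3/4$, so $\Phi=\lim\Phi_n$ is a Blaschke product with $\Phi(0)>0$.

Let $C$ be a periodic stable controller. Its period divides some $T=T_k$. For $\omega^T=1$, put $u_\omega=\Phi_{k-1}(\omega)$. The mean of these unimodular numbers has modulus at least $1/2$. Each $\phi_j$ is an involution with $\phi_j(1)=-1$, so (i) and (ii) give
\begin{equation}\label{limit}
\Phi(\omega z_n(\lambda))\longrightarrow u_\omega\lambda\qquad(n\to\infty,\ n-k\text{ even}),
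\end{equation}
locally uniformly in $\mD$.

We use the standard lifting of periodic operators. If $A\in\calA$ commutes with $z^T$, then $z^{-l}A(z^l)\in H^2$ depends only on $l$ modulo $T$. Hence $A$ acts on the vector $(x(\omega z))_{\omega^T=1}$ as multiplication by a $T\times T$ matrix over $H^\infty$, of norm $\|A\|$. This correspondence is multiplicative, and it sends a scalar multiplier $\psi$ to $\operatorname{diag}(\psi(\omega z))$.

Lift the two blocks of $Z_C$ and the inverse of its first block, and evaluate them at $z_n(\lambda)$. By \eqref{limit} and Montel's theorem, we obtain holomorphic matrix functions $\mathbf Y,\mathbf X$ on $\mD$ such that $\mathbf Y$ is everywhere invertible, $\|\mathbf Y\|_\infty\le\|Z_C\|$, and
$$
\mathbf Y(\lambda)\operatorname{diag}(D_0(u_\omega\lambda))+\mathbf X(\lambda)\operatorname{diag}(N_0(u_\omega\lambda))=I.
$$

Put $F=T^{-1}\log\det\mathbf Y$. Then $\operatorname{Re}F\le\log\|Z_C\|$. Since $N_0$ has a double zero at $0$,
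$$
\operatorname{Re}F(0)=-\log D_0(0)>0,\qquad|F'(0)|\ge\frac12\Big|\frac{D_0'(0)}{D_0(0)}\Big|=\frac12\Big(\frac1\epsilon-\epsilon\Big)\ge\frac3{8\epsilon}.
$$
Carath\'eodory's inequality $|F'(0)|\le2(\sup\operatorname{Re}F-\operatorname{Re}F(0))$ now gives
$\log\|Z_C\|\ge3/(32\sqrt\beta)>1/(11\sqrt\beta)$.
\end{proof}

\subsection{The polydisc}

If the data are continuous on the closed disc, then the remainder in step $\underline{1}^\circ$ is small in norm, and periodic resetting is enough. This elementary case extends to the polydisc algebra $A(\mD^n)$. Here signals are indexed by $\mZ^n$, and an operator is causal if its $(k,l)$ entry vanishes unless $k\ge l$ in every coordinate. We do not assume that $G$ is normalized.

\begin{proposition}\label{polydisc}
Let $G$, with blocks $D,N$, and $Z=[\,Y\ X\,]$ be matrices over $A(\mD^n)$ with $ZG=I$ and $\|GZ\|_\infty<\gamma$. There is a bounded causal $C$, periodic in each variable, such that $D-CN$ is a unit and $\|GZ_C\|<\gamma+\gamma^2/2$.
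\end{proposition}

\begin{proof}
As in Lemma~\ref{pulse}, a small perturbation makes $Y(0)$ invertible. Divide $\mZ^n$ into the slabs $jT\le k_1+\dots+k_n<(j+1)T$. Let $Z_T$ be the block diagonal part of $Z$ with respect to these slabs, and put $H=Z-Z_T$. The first block of $Z_T$ is $Y(0)$ times a causal unipotent operator, so it is a unit.

Let $\chi$ be multiplication by the fractional part of $(k_1+\dots+k_n)/T$. If $Z$ and $G$ are arbitrary polynomials and $T$ is large, then comparing entries gives
$$
HGH=0,\qquad H=Z\chi-\chi Z+\frac1T\sum_iz_i\frac{\partial Z}{\partial z_i}.
$$
Polynomials are dense in $A(\mD^n)$, so for our data $HGH\approx0$ and $H\approx Z\chi-\chi Z$ as $T\to\infty$.

Thus $Z'=(I-HG)^{-1}Z_T$ solves \eqref{bezout} for large $T$, and it commutes with every $z_i^T$. With $\Pi=I-GZ$, the calculation in \eqref{ztwo} gives
$$
GZ'\approx GZ-GH\Pi\approx GZ-GZ(\chi-\tfrac12I)\Pi.
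$$
The estimate follows, since $\|\chi-\frac12I\|\le\frac12$ and $\|\Pi\|=\|GZ\|<\gamma$.
\end{proof}

For instance, over the Wiener algebra of the bidisc considered in \cite{Sas}, take
$$
N=1-4z_1z_2,\qquad D=z_1-\tfrac18.
$$
These are coprime, because $N+4z_2D=1-z_2/2$. On the loop $(\zeta/2,\bar\zeta/2)$, $\zeta\in\mT$, the function $N$ vanishes and $D$ winds once around $0$. So $D-cN$ has a zero in $\mD^2$ for every holomorphic $c$. This is an obstruction of the type found by Shankar \cite{Sha}. The plant $N/D$ therefore has no stable shift-invariant controller. By Proposition~\ref{polydisc} it has a stable periodic one, whose closed loop operator obeys the quadratic bound.

\end{document}
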